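# How overconfident can Bayesian model probabilities be when many models are compared?

Claude

*Autonomous unpublished manuscript*

**Significance.** The sampling variance of the log Bayes factor has been proposed as an explanation of overconfident model probabilities. It describes two models at a time, whereas variable selection involves thousands. For Gaussian linear regression with a fixed error variance, we determine how much overconfidence this pairwise measure can miss in a large model set.

**Abstract.** We compare Gaussian linear regression models with g-priors and a common fixed error variance. A verdict is called spurious if it gives posterior odds above $t\ge1$ to a model whose posterior probability, averaged over replicated data sets, is at most $\delta$. We bound the worst-case probability of such a verdict in the limit $\delta\to0$, over all designs, prior model probabilities and numbers of models. If every log Bayes factor has sampling variance at most $V$, the worst case is zero for $V\le1$. For $V>1$ it equals $t^{-\alpha}\sin(\pi\alpha)/(\pi\alpha)$ with $\alpha=V^{-1/2}$, up to a factor $1+1/t$. More generally, three known sources of overconfidence combine into a single index that plays the role of $\sqrt V$. The index is sharp when the variance due to non-shared degrees of freedom is $o(\log(1/\delta))$. The lower bound comes from an orthogonal design with a classical Poisson–Dirichlet limit. The main result is that no other design can do appreciably worse.

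---

Posterior model probabilities often favor one model overwhelmingly and then favor another in a replicate of the study. Oelrich, Ding, Magnusson, Vehtari and Villani [1] documented this in macroeconomics and neuroscience. They explained it by computing the sampling variance of the log Bayes factor in linear regression. That variance grows with i) the separation between the fitted means, ii) the degrees of freedom that the two models do not share, and iii) the ratio of the true to the assumed error variance.

Their formula is exact, so it can only be improved in what it implies. Does a moderate variance for every pair of models rule out overconfidence in the whole set? If not, how much overconfidence can remain? Asymptotic results on tied models [2–5] do not answer this, since they keep the number of models fixed while the variance diverges. Results for large model sets [6] give rates of concentration on an optimal model.

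We answer both questions for verdicts that go to a model which is almost never supported in replications. An example shows that such verdicts occur with non-vanishing probability even when the fitted means coincide and the pairwise variances barely exceed one. An upper bound, valid for every design, shows that the example is essentially the worst case.

The example is a version of the random energy model [7, 8], and its Poisson–Dirichlet limit [9] is not new. That limit has been established for several other specific random fields, see for example [10, 11]. A related exponential law for the gap between the two best covariates underlies the covariance test [12]. For general Gaussian fields with asymptotically nonnegative correlations, Bates and Chatterjee [13] prove localization in terms of overlaps. Our contribution is a one-sided comparison with the Poisson–Dirichlet law for arbitrary Gaussian quadratic forms, with no assumption on their means or on the signs of their correlations. We are not aware of an earlier bound of this kind.

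The next section defines spurious verdicts. We then give the results for univariate and multivariate regression. Proofs are in the Appendix.

## Background and motivation

### Bayesian model probabilities

The data are generated by $y=\mu_*+\sigma_*z$, where $z\sim\mathrm N(0,I_n)$. We compare $K\ge2$ models

$$M_k:\quad y=X_k\beta_k+\varepsilon_k,\qquad \varepsilon_k\sim \mathrm N(0,\sigma^2I_n),$$

with arbitrary positive prior probabilities. As in [1], $\sigma^2$ is fixed and $\beta_k$ has a g-prior with shrinkage factor $\kappa=g/(1+g)$. Let $P_k$ be the projection on the $p_k$-dimensional column space of $X_k$, and put $H_k=\kappa P_k$. The marginal likelihood of $M_k$ is proportional to $(1-\kappa)^{p_k/2}\exp\{y^TH_ky/2\sigma^2\}$. The posterior model probabilities therefore have the form

$$w_k=\frac{e^{\ell_k}}{\sum_l e^{\ell_l}},\qquad \ell_k=a_k+b_k^Tz+\tfrac12z^TA_kz, \tag{1}$$

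with $b_k=\sigma_*H_k\mu_*/\sigma^2$ and $A_k=(\sigma_*^2/\sigma^2)H_k$.

We call any system of the form (1), with symmetric matrices $A_k$, a *quadratic comparison*. Its log Bayes factors satisfy

$$\mathrm{Var}(\log \mathrm B_{kl})=|b_k-b_l|^2+\tfrac12\|A_k-A_l\|_F^2,$$

which in regression is the variance formula of [1]. We measure the three sources of overconfidence by

$$D=\max_{k,l}|b_k-b_l|,\qquad d=\max_{k,l}\frac{\|A_k-A_l\|_F}{\sqrt2},\qquad \lambda=\max_{k,l}\|A_k-A_l\|_{\mathrm{op}}.$$

Thus $D^2$ and $d^2$ are the largest contributions to the variance from mean separation and from non-shared degrees of freedom. Two projections differ by at most one in operator norm, so in regression $\lambda\le\kappa\sigma_*^2/\sigma^2$.

### Spurious verdicts

Call $M_k$ *$\delta$-rare* if $\mathrm Ew_k\le\delta$, the expectation being over the data. Define

$$N(t)=\sum_{k\ \delta\text{-rare}}\Pr\Big(\frac{w_k}{1-w_k}>t\Big),\qquad t>0.$$

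For $t\ge1$ at most one of these events occurs, and we call $N(t)$ the probability of a *spurious verdict*. For example, $N(99)$ is the probability that some rare model receives posterior probability above $0.99$.

Such verdicts are destroyed by small changes in the data. Replace $z$ by $\rho z+\sqrt{1-\rho^2}\,\tilde z$, where $\tilde z$ is an independent copy and $0\le\rho<1$. By Lemma 2 in the Appendix, the probability that the same rare model has $w_k>1/2$ in both data sets is at most $4\delta^{(1-\rho)/(1+\rho)}$.

## Worst-case overconfidence in Gaussian linear regression models

### Univariate response

For $0<\alpha<1$ let

$$\Pi_\alpha(t)=c_\alpha t^{-\alpha},\qquad c_\alpha=\frac{\sin\pi\alpha}{\pi\alpha}.$$

This is the expected number of weights with odds above $t$ under the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$. We begin with the lower bound.

**Theorem 1.** *Fix $\lambda_*>0$ and $\vartheta\ge0$ with $\Theta=\lambda_*+\vartheta>1$, and put $\alpha=1/\Theta$. Let $n=K$, let $X_k$ be the $k$th unit vector, and use equal prior probabilities. Suppose that $\kappa\sigma_*^2/\sigma^2=\lambda_*$ and that every coordinate of $\mu_*$ equals $\sigma_*(\vartheta/\lambda_*)\sqrt{2\log K}$.*

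*Then every model is $\delta$-rare for $\delta=1/K$, we have $d=\lambda=\lambda_*$ and $D=2\vartheta\sqrt{\log K}$, and*

$$\lim_{K\to\infty}N(t)=\Pi_\alpha(t)\qquad\text{for all }t>0.$$

When $\vartheta=0$, every model contains the true mean, has a single covariate of its own, and has pairwise variance $\lambda_*^2$. The comparison is unchanged if all models receive any number of common covariates orthogonal to these. A large overlap between models, which [1] suggests as a protection in variable selection, is therefore not sufficient.

To state the upper bound, define the *overconfidence index*

$$\Theta_\delta=\min\{d,\lambda\}+\frac{D+\sqrt2\,d}{2\sqrt{\log(1/\delta)}}. \tag{2}$$

In Theorem 1 this index converges to $\Theta$.

**Theorem 2.** *Consider any sequence of quadratic comparisons and levels $\delta\to0$ with $\limsup\Theta_\delta\le\Theta<\infty$. The sample size, the number of models and the constants $a_k$ are unrestricted.*

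*i) If $\Theta\le1$, then $N(t)\to0$ for all $t>0$.*

*ii) If $\Theta>1$ and $\alpha=1/\Theta$, then for all $t\ge1$*

$$\limsup N(t)\le\Pi_\alpha(t)+\frac{\Pi_\alpha(t)^2}{t}.$$

*iii) If $\Theta>1$ and $\alpha=1/\Theta$, then every convex $\psi\in C^1[0,1]$ with $\psi(0)=\psi'(0)=0$ satisfies*

$$\limsup\ \mathrm E\sum_{k\ \delta\text{-rare}}\psi(w_k)\le c_\alpha\int_0^1\psi'(w)\Big(\frac{1-w}{w}\Big)^{\alpha}\mathrm dw .$$

*The example in Theorem 1 attains the bound in iii) for all such $\psi$.*

Part iii) says that the Poisson–Dirichlet law is exactly the worst case for these convex measures of concentration. For $\psi(w)=w^2$ the bound is $1-1/\Theta$. So if all models are rare, two models drawn from the *same* posterior agree with limiting probability at most $1-1/\Theta$, and this value is attained. Models drawn from the posteriors of two independent data sets agree with probability at most $\delta$.

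Together, the two theorems put a scale on the variance computed in [1].

**Corollary 1.** *Let $0<V<\infty$ and $0<\lambda_*\le\infty$. Let $N^*(t)$ be the limit as $\delta\downarrow0$ of the supremum of $N(t)$ over all regression comparisons with*

$$\max_{k,l}\mathrm{Var}(\log\mathrm B_{kl})\le V,\qquad \kappa\sigma_*^2/\sigma^2\le\lambda_* .$$

*Put $\Theta=\min\{\sqrt V,\lambda_*\}$. If $\Theta\le1$, then $N^*(t)=0$. If $\Theta>1$, then for $t\ge1$*

$$\Pi_{1/\Theta}(t)\le N^*(t)\le\Pi_{1/\Theta}(t)+\Pi_{1/\Theta}(t)^2/t .$$

Table 1 shows that the two bounds nearly coincide at the threshold $0.99$.

**Table 1.** Bounds on $N^*(99)$, rounded to three decimals.

| $\Theta$ | $\le1$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Lower | 0 | 0.019 | 0.064 | 0.179 | 0.373 | 0.621 |
| Upper | 0 | 0.019 | 0.064 | 0.179 | 0.375 | 0.625 |

Theorem 2 rests on the following monotonicity property. It says that multiplying the required odds by $c>1$ reduces the rate of spurious verdicts by at least the factor $c^{1/\Theta}$.

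**Proposition 1.** *Consider a sequence of quadratic comparisons with $\delta\to0$ and $\Theta_\delta\le\Theta$, where $0<\Theta<\infty$. With $\alpha=1/\Theta$ and $0<t_0<t_1$,*

$$\limsup\big\{t_1^\alpha N(t_1)-t_0^\alpha N(t_0)\big\}\le0 .$$

The difficulty is that a change in the data that weakens the winning model can strengthen its competitors, whose number and correlations are arbitrary. We handle all competitors at once by convexity. Conditioning on most of the noise makes the log posterior odds nearly concave in the remaining noise. We then interpolate between data sets in which a rare model wins and data sets in which the total evidence is low.

The use of Gaussian conditioning to restore log-concavity is borrowed from stochastic localization [14], and small Gaussian perturbations of the data are also central in [13]. The interpolation adapts the Prékopa–Leindler proof of Gaussian concentration [15]. Hypercontractivity was used to study unstable maximizers in [16].

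**Remark 1.** The three sources do not play symmetric roles. Bounded mean separation has no effect on the limit of (2). It matters only on the scale $\sqrt{\log(1/\delta)}$, and there it adds to the other term. Non-shared degrees of freedom and an underestimated variance enter through a minimum, so with bounded pairwise variances spurious verdicts require both.

**Remark 2.** Suppose the error variance is correct, $\sigma=\sigma_*$, with $\kappa$ fixed and $d^2=o(\log(1/\delta))$. Then spurious verdicts vanish whenever $D\le2(1-\kappa)\sqrt{\log(1/\delta)}$. Theorem 1 with $\lambda_*=\kappa$ shows that the constant $2(1-\kappa)$ cannot be increased. Diffuse priors, for which $\kappa$ is close to one, leave very little margin.

### Multivariate response

Now let the rows of the response matrix $Y$ be independent and Gaussian with true covariance matrix $\Sigma_*$. All models assume the covariance matrix $\Sigma$ and use g-priors. In [1] the variance ratio is replaced by $\Omega=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$, and all eigenvalues of $\Omega$ enter the variance of the log Bayes factor. For spurious verdicts only the largest eigenvalue, $\omega_1$, determines the worst case.

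**Corollary 2.** *Fix $\kappa$, $\Sigma$ and $\Sigma_*$. For any sequence of multivariate regression comparisons with $\delta\to0$ and uniformly bounded pairwise variances, the bounds of Theorem 2 hold with $\Theta=\kappa\omega_1$. If $\kappa\omega_1>1$, then the design of Theorem 1 with true mean zero has bounded pairwise variances and satisfies $N(t)\to\Pi_{1/\Theta}(t)$.*

Underestimating the variance of one linear combination of the responses is thus enough, however conservative the models are about the others.

## Discussion and Conclusion

We have determined how far the pairwise variance of [1] controls spurious verdicts in large sets of Gaussian regression models. A variance of one is the exact threshold. Above it, the worst-case probability decays only as a power of the required posterior odds, with exponent given by the reciprocal of the index (2).

The index also calibrates tempering, a known remedy for misspecification [17]. Raising all marginal likelihoods to a power multiplies $D$, $d$ and $\lambda$ by that power. For $\Theta>1$, the power $1/\Theta$ therefore removes spurious verdicts from the tempered posterior in the limit. In the example of Theorem 1, no larger power does.

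Several questions remain open. Our results are limits as $\delta\to0$, with no rate of convergence, and they do not describe overconfidence among a few frequently supported models. The factor between the two tail bounds is at most $1+1/t$, but we have not removed it. When $d^2$ is of order $\log(1/\delta)$, Theorem 2 still holds, but we do not claim that the coefficient $\sqrt2$ in (2) is optimal. Finally, an unknown error variance leads outside the class of quadratic comparisons.

## Appendix A: Proofs

### Preliminaries

We use two published inequalities.

*Prékopa–Leindler* [18]. Let $0<s<1$. If nonnegative measurable functions on $\mathbb R^n$ satisfy $h((1-s)v_1+sv_0)\ge h_1(v_1)^{1-s}h_0(v_0)^s$ for all $v_0,v_1$, then $\int h\ge(\int h_1)^{1-s}(\int h_0)^s$.

*Hypercontractivity* [19]. If $u,z$ are jointly Gaussian standard vectors with $\mathrm{Cov}(u,z)=\rho I_n$, then $\|\mathrm E(f(z)\mid u)\|_{1+a}\le\|f(z)\|_{1+\rho^2a}$ for $a>0$.

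**Lemma 1** (a form of Jung's theorem). *If points $x_1,\dots,x_K$ in a Euclidean space have diameter $\Delta$, then some convex combination $\bar x$ of them satisfies $|x_k-\bar x|\le\Delta/\sqrt2$ for all $k$.*

*Proof.* Let the probability vector $\pi$ maximize $S=\sum_{k,l}\pi_k\pi_l|x_k-x_l|^2$, and put $\bar x=\sum_l\pi_lx_l$. The first-order condition gives $\sum_l\pi_l|x_k-x_l|^2\le S$ for every $k$. The left side equals $|x_k-\bar x|^2+S/2$, and $S\le\Delta^2$. ∎

**Lemma 2.** *Let $0\le f\le1$ and $\mathrm Ef(z)\le\delta<1$.*

*i) If $\mathrm{Cov}(u,z)=\rho I_n$ with $0\le\rho<1$, then $\mathrm Ef(z)f(u)\le\delta^{(1-\rho)/(1+\rho)}\,\mathrm Ef$.*

*ii) If $\mathrm{Cov}(u,z)=\sqrt{1-\epsilon}\,I_n$ and $\bar f=\mathrm E(f(z)\mid u)$, then for $0<\eta<1/2$*

$$\mathrm E\big[f(z);\ \bar f>\delta^{(1-2\eta)\epsilon}\big]\le\delta^{\epsilon\eta^2}\,\mathrm Ef .$$

*Proof.* In i), the left side is the squared $L^2$ norm of the conditional expectation of $f$ at correlation $\sqrt\rho$. It is therefore at most $\|f\|_{1+\rho}^2\le(\mathrm Ef)^{2/(1+\rho)}$.

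For ii), put $p=1+(1-\epsilon)\eta$. Then

$$\mathrm E[f\bar f^{\,\eta}]=\mathrm E\bar f^{\,1+\eta}\le(\mathrm Ef^p)^{(1+\eta)/p}\le(\mathrm Ef)^{1+\epsilon\eta/p}\le\delta^{\epsilon\eta(1-\eta)}\,\mathrm Ef,$$

and Markov's inequality gives the claim. ∎

**Lemma 3.** *Let $v\sim\mathrm N(0,I_n)$, and let $U,W$ be nonempty Borel sets at distance $x$. Suppose $\nabla^2L\preceq(\eta/j)I_n$ on $\mathbb R^n$, where $0\le\eta<1$ and $j>0$. Suppose also that $L\ge\tau_U$ on $U$ and $L\ge\tau_W$ on $W$. For $0<s<1$ and $\bar\tau=(1-s)\tau_W+s\tau_U$,*

$$\mathrm E\min\{1,e^{j(L(v)-\bar\tau)}\}\ge\Pr(W)^{1-s}\Pr(U)^s\,e^{(1-\eta)s(1-s)x^2/2}.$$

*In particular, for any such sets,*

$$\Pr(W)^{1-s}\Pr(U)^s\le e^{-s(1-s)x^2/2}. \tag{3}$$

*Proof.* Take $v_1\in W$ and $v_0\in U$. Put $\bar v=(1-s)v_1+sv_0$ and $e=s(1-s)|v_1-v_0|^2/2$. The Hessian bound gives $L(\bar v)\ge\bar\tau-\eta e/j$. Moreover $|\bar v|^2/2=(1-s)|v_1|^2/2+s|v_0|^2/2-e$. Hence

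$$\min\{1,\exp(j(L(\bar v)-\bar\tau))\}\exp(-|\bar v|^2/2)\ge\exp\big\{(1-\eta)e-(1-s)|v_1|^2/2-s|v_0|^2/2\big\}.$$

Use $e\ge s(1-s)x^2/2$ and apply Prékopa–Leindler. For (3), take $L$ constant and $\eta=0$. ∎

Finally, for every comparison,

$$N(t)\le\frac{1+t}{t},\qquad \int_0^\infty\frac{N(t)}{(1+t)^2}\,\mathrm dt=\sum_{k\ \delta\text{-rare}}\mathrm Ew_k\le1. \tag{4}$$

The beta integral shows that $\nu(\mathrm dt)=\Pi_\alpha(t)(1+t)^{-2}\mathrm dt$ is a probability measure on $(0,\infty)$ for $0<\alpha<1$.

### Proof of Theorem 1

Put $m=(\vartheta/\lambda_*)\sqrt{2\log K}$. Up to a common constant, $\ell_k=\lambda_*(z_k+m)^2/2$. The values of $D,d,\lambda$ follow, and $\mathrm Ew_k=1/K$ by symmetry.

Let $\bar\Phi$ be the standard normal tail, and put

$$G(h)=\Pr(|z_1+m|>h)=\bar\Phi(h-m)+\bar\Phi(h+m).$$

Define $h_K$ by $KG(h_K)=1$, and let $x_K=h_K-m$. Since $\bar\Phi(x_K)\le1/K\le2\bar\Phi(x_K)$, we have $x_K\sim\sqrt{2\log K}$ and $x_K/h_K\to\alpha\lambda_*$. Set

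$$\zeta_k=\exp\{\lambda_*((z_k+m)^2-h_K^2)/2\},\qquad T(a)=K\Pr(\zeta_1>a).$$

Then $T(a)=KG(h)$, where $h^2=h_K^2+2\lambda_*^{-1}\log a$, whenever this expression is nonnegative.

For fixed $a$ we have $x_K(h-h_K)\to\alpha\log a$, so Mills' ratio gives $\bar\Phi(h-m)/\bar\Phi(x_K)\to a^{-\alpha}$. The second term of $G$ equals the first if $\vartheta=0$, and is negligible if $\vartheta>0$. Thus $T(a)\to a^{-\alpha}$, locally uniformly by monotonicity.

We next bound $T$ near zero. Fix $\alpha'\in(\alpha,1)$. For $m\le h\le h_K$, write $x=h-m$ and $\bar x=(x+x_K)/2$. The normal hazard rate at a point $x\ge0$ is at most $x+1$, so

$$T(a)\le2\exp\{(x_K-x)(\bar x+1)\},\qquad \log(1/a)=\lambda_*(x_K-x)(\bar x+m).$$

For large $K$,

$$\frac{\bar x+1}{\bar x+m}\le\frac{x_K}{h_K}+\frac2{x_K}\le\alpha'\lambda_* .$$

Hence $T(a)\le2a^{-\alpha'}$ in this range. For smaller $a$, use $T(a)\le K\le2KG(m)$. This gives $T(a)\le4a^{-\alpha'}$ for all $a\le1$, while $T(a)\le1$ for $a\ge1$.

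By dominated convergence,

$$K(1-\mathrm Ee^{-s\zeta_1})=\int_0^\infty se^{-sa}T(a)\,\mathrm da\to\Gamma(1-\alpha)s^\alpha .$$

So $\sum_{k\ge2}\zeta_k$ converges in law to a positive variable $S$ with Laplace transform $\exp\{-\Gamma(1-\alpha)s^\alpha\}$. Its negative moment is

$$\mathrm ES^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-\Gamma(1-\alpha)s^\alpha}\mathrm ds=c_\alpha .$$

Since $N(t)=\mathrm E\,T(t\sum_{k\ge2}\zeta_k)$, Fatou's lemma gives $\liminf N(t)\ge\Pi_\alpha(t)$.

Both $N(t)(1+t)^{-2}$ and $\Pi_\alpha(t)(1+t)^{-2}$ are probability densities. The lower bound therefore implies that the first converges to the second in $L^1$. Pointwise convergence follows because $N$ is monotone and $\Pi_\alpha$ is continuous. ∎

### Proof of Proposition 1

**Step 1: Centering.** Write

$$\Lambda=\log(1/\delta),\qquad\theta=\min\{d,\lambda\},\qquad\vartheta=\frac{D+\sqrt2d}{2\sqrt\Lambda},$$

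so that $\theta+\vartheta\le\Theta$. Apply Lemma 1 to the vectors $b_k$, and separately to the matrices $A_k$ in Frobenius norm. Call the centers $\bar b$ and $\bar A$. Subtracting $\bar b^Tz+\frac12z^T\bar Az$ from every $\ell_k$ does not change the posterior.

After this subtraction, $|b_k|\le D/\sqrt2$ and $\|A_k\|_F\le d$. Also $\|A_k\|_{\mathrm{op}}\le\lambda$, because $\bar A$ is a convex combination. Therefore

$$\|A_k\|_{\mathrm{op}}\le\theta,\qquad |b_k|+\|A_k\|_F\le\vartheta\sqrt{2\Lambda}. \tag{5}$$

Define

$$F=\log\sum_le^{\ell_l},\qquad L_k=\log\frac{w_k}{1-w_k}=-\log\sum_{l\ne k}e^{\ell_l-\ell_k}.$$

Each function $\ell_l-\ell_k+\theta|z|^2$ is convex, and the logarithm of a sum of exponentials of convex functions is convex. Hence $\nabla_z^2L_k\preceq2\theta I_n$.

**Step 2: Splitting the noise.** Fix $0<\eta<1/4$, $j\ge2$, $\tau\in\mathbb R$ and $\Delta>0$. Put

$$r=\sqrt{8/\eta},\qquad\epsilon=\min\Big\{\frac{\eta^3}8,\frac{\eta}{2j\Theta}\Big\},\qquad R=\sqrt{2\epsilon\Lambda},\qquad w_0=\frac{e^\tau}{1+e^\tau}.$$

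Then $r\sqrt\epsilon\le\eta$, and $R\to\infty$ as $\delta\to0$. Constants in $O(\cdot)$, and the meaning of "small $\delta$", depend only on $\eta,j,\tau,\Delta,\Theta$.

With $u,v$ independent standard Gaussian vectors, write

$$z=\sqrt{1-\epsilon}\,u+\sqrt\epsilon\,v,\qquad z'=\sqrt{1-\epsilon}\,v-\sqrt\epsilon\,u .$$

Then $z'$ is standard Gaussian and independent of $z$. For fixed $u$, we have $\nabla_v^2L_k\preceq(\eta/j)I_n$. Let $q(u)$ be the lower conditional $\eta$-quantile of $F$, so that

$$\Pr(F<q\mid u)\le\eta\le\Pr(F\le q\mid u).$$

Fix a rare model $k$. Write $A=A_k$, $b=b_k$, $f=\|A\|_F$, and

$$\gamma=\sqrt\epsilon\,(b+\sqrt{1-\epsilon}\,Au),\qquad\tilde\gamma=\sqrt\epsilon\,(b+(1-\epsilon)Az).$$

As a function of $v$,

$$\ell_k=\mathrm E(\ell_k\mid u)+\gamma^Tv+Q(v),\qquad Q(v)=\tfrac\epsilon2(v^TAv-\mathrm{tr}A).$$

For each $u$, define two sets of values of $v$:

$$U_k=\big\{F\le q,\ \ |\gamma^Tv|\le r|\gamma|,\ \ |Q(v)|\le rf,\ \ |Av|\le rf,\ \ |\gamma^TAv|\le r\theta|\gamma|\big\},$$

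$$W_k=\big\{L_k>\tau,\ \ F\ge q,\ \ |Az'|\le f+r\theta,\ \ |\tilde\gamma^TAz'|\le r\theta|\tilde\gamma|\big\}.$$

By second moments, each of the last four conditions in $U_k$ fails with conditional probability at most $r^{-2}=\eta/8$. Thus $\Pr(U_k\mid u)\ge\eta/2$.

Given $z$, each of the last two conditions in $W_k$ also fails with probability at most $\eta/8$. For the first of them, $|Az'|$ has mean at most $f$, and it has variance at most $\theta^2$ by the Gaussian Poincaré inequality. For the second, $\tilde\gamma$ is a function of $z$.

Let $\mathcal E_k$ be the set of $u$ for which

$$\mathrm E(w_k\mid u)\le\delta^{(1-2\eta)\epsilon}=e^{-(1-2\eta)R^2/2}.$$

We have $\mathbf 1\{L_k>\tau\}\le w_k/w_0$, where $w_k$ is a function of $z$ and $\sum_kw_k=1$. The preceding estimates and Lemma 2 ii) therefore give

$$N(e^\tau)\le\sum_{k\ \delta\text{-rare}}\Pr(u\in\mathcal E_k,\ v\in W_k)+\frac{2\eta+\delta^{\epsilon\eta^2}}{w_0}. \tag{6}$$

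In Steps 3–5, fix $u\in\mathcal E_k$ with $\Pr(W_k\mid u)>0$. Put

$$x=\mathrm{dist}(U_k,W_k),\qquad\bar x=\max\{x,R\},\qquad J=\frac{\bar x^2+x^2}2 .$$

**Step 3: Bounding the slope.** Take $v_1\in W_k$ and $v_0\in U_k$, and evaluate $z'$ and $\tilde\gamma$ at $v_1$. The definitions give the identities

$$\gamma=\tilde\gamma-\epsilon\sqrt{1-\epsilon}\,Az',\qquad(1-\epsilon)Av_1=\gamma-\sqrt\epsilon\,b+\sqrt{1-\epsilon}\,Az'.$$

The first identity and the conditions in $W_k$ imply

$$\gamma^TAz'\ge-r\theta(|\gamma|+\epsilon|Az'|)-\epsilon|Az'|^2\ge-r\theta|\gamma|-\epsilon(f+2r\theta)^2 .$$

The last condition in $U_k$ implies $\gamma^TAv_1\le\theta|\gamma|(r+|v_1-v_0|)$. Taking the inner product of the second identity with $\gamma$, we obtain

$$|\gamma|^2\le|\gamma|\big(\theta|v_1-v_0|+\sqrt\epsilon\,|b|+2r\theta\big)+\epsilon(f+2r\theta)^2 .$$

For nonnegative numbers, $a^2\le ac_1+c_2^2$ implies $a\le c_1+c_2$. By (5), $\sqrt\epsilon(|b|+f)\le\vartheta R$. Taking the infimum over $v_0,v_1$ gives

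$$|\gamma|\le\theta x+\vartheta R+4r\theta\le\Theta\bar x+O(1). \tag{7}$$

**Step 4: Bounding the odds on $U_k$.** The gradient of $\ell_k$ at $v_0\in U_k$ is $\gamma+\epsilon Av_0$, and $\epsilon|Av_0|\le\epsilon rf\le\eta\vartheta R$. Since $\ell_k$ is quadratic and $\epsilon\le\eta$,

$$\ell_k(v_1)-\ell_k(v_0)\le(|\gamma|+\eta\vartheta R)|v_1-v_0|+\eta\theta|v_1-v_0|^2 .$$

For $v_1\in W_k$ we have $\ell_k(v_1)=F+\log w_k\ge q+\log w_0$. On $U_k$ we have $L_k\ge\ell_k-F\ge\ell_k-q$. Moreover, $\ell_k$ varies over $U_k$ by at most $2r(|\gamma|+f)$, which is $O(\bar x)$ by (5) and (7).

Choose pairs with $|v_1-v_0|\to x$ and use (7). At every point of $U_k$,

$$L_k\ge-\Theta\bar xx-\eta\Theta\bar x^2-O(\bar x).$$

Now $\bar xx\le J$, $\bar x^2\le2J$ and $\bar x\ge R$. For small $\delta$ it follows that

$$L_k\ge\tau-(1+3\eta)\Theta J\quad\text{on }U_k. \tag{8}$$

**Step 5: Interpolation.** Since $u\in\mathcal E_k$,

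$$\Pr(W_k\mid u)\le w_0^{-1}e^{-(1-2\eta)R^2/2}.$$

Inequality (3) with $s=1-\eta$ gives

$$-\log\Pr(W_k\mid u)\ge(1-\eta)x^2/2-\eta^{-1}\log(2/\eta).$$

Together these yield

$$-\log\Pr(W_k\mid u)\ge(1-2\eta)\bar x^2/2-O(1). \tag{9}$$

Apply Lemma 3 with $\tau_W=\tau$, with $\tau_U$ equal to the right side of (8), and with

$$s=\frac{\Delta}{(1+3\eta)\Theta J}.$$

Then $\bar\tau=\tau-\Delta$, and $s\le\eta$ for small $\delta$. Using (9) and $\Pr(U_k\mid u)\ge\eta/2$,

$$\log\frac{\mathrm E\big(\min\{1,e^{j(L_k-\tau+\Delta)}\}\mid u\big)}{\Pr(W_k\mid u)}\ge s\Big\{(1-2\eta)\frac{\bar x^2+x^2}2-O(1)\Big\}.$$

For small $\delta$ the right side is at least $s(1-3\eta)J=\alpha_\eta\Delta$, where $\alpha_\eta=\alpha(1-3\eta)/(1+3\eta)$. This bound is uniform in $k$ and $u$. Integrating over $u$ and substituting in (6) gives

$$N(e^\tau)\le e^{-\alpha_\eta\Delta}\sum_{k\ \delta\text{-rare}}\mathrm E\min\{1,e^{j(L_k-\tau+\Delta)}\}+\frac{2\eta+\delta^{\epsilon\eta^2}}{w_0}. \tag{10}$$

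**Step 6: Removing the smoothing.** Choose $t\in(t_0,t_1)$, and take $\tau=\log t_1$ and $\Delta=\log(t_1/t)$. If $e^{L_k}\le t_0$, then $e^{L_k}\le(1+t_0)w_k$, and so

$$(e^{L_k}/t)^j\le(t_0/t)^{j-1}\,\frac{1+t_0}{t}\,w_k .$$

The sum in (10) is therefore at most $N(t_0)+(t_0/t)^{j-1}(1+t_0)/t$.

By (4), $N(t_0)$ is bounded along the sequence. Let $\delta\to0$, then $\eta\to0$, then $j\to\infty$, and finally $t\downarrow t_0$. This gives $\limsup\{N(t_1)-(t_0/t_1)^\alpha N(t_0)\}\le0$. ∎

### Proof of Theorem 2

In case i) we may take $\Theta=1$ and $\alpha=1$. Pass to a subsequence along which the quantity to be bounded tends to its limit superior. By (4) and Helly's theorem, there is a further subsequence along which $N$ converges pointwise to a nonincreasing function $N_\infty$.

Proposition 1 applies with every $\Theta'>\Theta$. Letting $\Theta'\downarrow\Theta$ shows that $t^\alpha N_\infty(t)$ is nonincreasing. By (4) and Fatou's lemma,

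$$1\ge\int_0^\infty\frac{N_\infty(a)}{(1+a)^2}\,\mathrm da\ge t^\alpha N_\infty(t)\int_0^t\frac{a^{-\alpha}}{(1+a)^2}\,\mathrm da . \tag{11}$$

For $\alpha=1$ the last integral diverges, which proves i).

For $\alpha<1$ the last integral is at least $1/c_\alpha-t^{-\alpha}/(1+t)$. Write $p=\Pi_\alpha(t)$, and note that $p\le1$ for $t\ge1$. Then

$$N_\infty(t)\le\frac p{1-p/(1+t)}=p+\frac{p^2}{1+t-p}\le p+\frac{p^2}t,$$

which proves ii).

For iii), put $\chi(t)=\psi'(t/(1+t))$. This function is bounded and nondecreasing, and $\chi(0)=0$. We have

$$\mathrm E\sum_{k\ \delta\text{-rare}}\psi(w_k)=\int_0^\infty\chi(t)\frac{N(t)}{(1+t)^2}\,\mathrm dt. \tag{12}$$

By (4), the range $t<t_0$ contributes at most $\chi(t_0)$, and dominated convergence applies on $[t_0,\infty)$. Letting $t_0\downarrow0$ shows that (12) converges to $\int\chi h\,\mathrm d\nu$, where $h=N_\infty/\Pi_\alpha$.

The function $h$ is nonincreasing, and $\int h\,\mathrm d\nu\le1$ by (11). Chebyshev's inequality for oppositely ordered functions gives

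$$\int\chi h\,\mathrm d\nu\le\int\chi\,\mathrm d\nu\int h\,\mathrm d\nu\le\int\chi\,\mathrm d\nu .$$

The substitution $w=t/(1+t)$ turns the right side into the stated bound. In the example of Theorem 1, the $L^1$ convergence proved there shows that (12) tends to $\int\chi\,\mathrm d\nu$. ∎

### Proofs of the corollaries

For Corollary 1, the supremum is monotone in $\delta$, so its limit exists. Every admissible comparison has $D,d\le\sqrt V$ and $\lambda\le\lambda_*$. Hence $\Theta_\delta\le\Theta+o(1)$ uniformly, and Theorem 2, applied to nearly maximizing comparisons, gives the upper bounds. For the lower bound, use Theorem 1 with $\vartheta=0$ and $\kappa\sigma_*^2/\sigma^2=\Theta$. Its pairwise variances equal $\Theta^2\le V$.

For Corollary 2, write $Y=\mu_*+Z\Sigma_*^{1/2}$, where $Z$ has independent standard Gaussian entries. The model-dependent random part of the log marginal likelihood is $\frac12\mathrm{tr}(Y^TH_kY\Sigma^{-1})$. This is a quadratic comparison in $\mathrm{vec}(Z)$ with

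$$A_k=(\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2})\otimes H_k .$$

The first factor has the same eigenvalues $\omega_i$ as $\Omega$, so $\lambda\le\kappa\omega_1$. Since $D$ and $d$ are bounded, Theorem 2 applies.

In the orthogonal design with $\mu_*=0$, the pairwise variances equal $\kappa^2\mathrm{tr}(\Omega^2)$. Up to a common factor, the variables $e^{\ell_k}$ are independent copies of $\exp\{\frac\kappa2\sum_i\omega_i\xi_i^2\}$, where the $\xi_i$ are independent standard Gaussians. Put $\alpha=1/(\kappa\omega_1)$.

The terms with $\omega_i=\omega_1$ form a factor whose tail is regularly varying with index $-\alpha$. The remaining factor is independent of it and has a finite moment of some order above $\alpha$. By Breiman's lemma [20], such a product again has a regularly varying tail with index $-\alpha$.

Let $\zeta_k$ be these variables divided by their upper $1/K$-quantile, and let $T(a)=K\Pr(\zeta_1>a)$. Regular variation gives $T(a)\to a^{-\alpha}$. For $\alpha'\in(\alpha,1)$, Potter's bounds [21, Theorem 1.5.6] give $T(a)\le Ca^{-\alpha'}$ for $a\le1$ and large $K$. The proof of Theorem 1 now applies from the Laplace transform onward. ∎

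## References

1. O Oelrich, S Ding, M Magnusson, A Vehtari, M Villani, When are Bayesian model probabilities overconfident? arXiv:2003.04026 (2020).
2. RH Berk, Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Stat.* **37**, 51–58 (1966).
3. Z Yang, T Zhu, Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proc. Natl. Acad. Sci.* **115**, 1854–1859 (2018).
4. JH Huggins, JW Miller, Reproducible model selection using bagged posteriors. *Bayesian Anal.* **18**, 79–104 (2023).
5. J Choi, NA Spencer, JW Miller, Robust model comparison using likelihood as data. arXiv:2602.23355 (2026).
6. D Rossell, Concentration of posterior probabilities and normalized L0 criteria. arXiv:1806.04071 (2018).
7. B Derrida, Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613–2626 (1981).
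8. D Ruelle, A mathematical reformulation of Derrida's REM and GREM. *Commun. Math. Phys.* **108**, 225–239 (1987).
9. J Pitman, M Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900 (1997).
10. LP Arguin, O Zindy, Poisson–Dirichlet statistics for the extremes of a log-correlated Gaussian field. arXiv:1203.4216 (2012).
11. F Concetti, S Franchini, REM universality and Poisson–Dirichlet Gibbs weights for linear random energy. arXiv:2606.07757 (2026).
12. R Lockhart, J Taylor, RJ Tibshirani, R Tibshirani, A significance test for the lasso. *Ann. Stat.* **42**, 413–468 (2014).
13. E Bates, S Chatterjee, Localization in Gaussian disordered systems at low temperature. arXiv:1906.05502 (2019).
14. R Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–569 (2013).
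15. B Maurey, Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197 (1991).
16. S Chatterjee, Chaos, concentration, and multiple valleys. arXiv:0810.4221 (2008).
17. P Grünwald, T van Ommen, Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* **12**, 1069–1103 (2017).
18. A Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343 (1973).
19. E Nelson, The free Markoff field. *J. Funct. Anal.* **12**, 211–227 (1973).
20. L Breiman, On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10**, 323–331 (1965).
21. NH Bingham, CM Goldie, JL Teugels, *Regular Variation* (Cambridge University Press, 1987).
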